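# CONCAVE PRIORS WITH FEWER LOCAL MINIMA THAN NOISELESS SPARSE BAYESIAN LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wipf, Palmer, Rao, and Kreutz-Delgado singled out a one-parameter family of Type II cost functions, beginning with sparse Bayesian learning (SBL), and asked whether a prior outside the Gaussian framework could do better. We study this question for noiseless observations and $N\times M$ dictionaries in general position, $M>N\ge2$, comparing priors by their strict local minima. For each member of the family we construct a prior that gives every basic solution the same cost, but whose local minima are a subset of the original ones. When $N\ge3$, the subset is proper for an open set of signals on every such dictionary. No penalty that has these costs and is concave and non-decreasing in the coefficient magnitudes can remove any of the remaining local minima. In contrast, no smooth prior with the invariances of SBL improves on SBL uniformly, and SBL is the best such prior exactly when $N\in\{2,3,4,8\}$. Finally, for $N=3n\ge18$ we give a two-sparse problem on which the new prior has a single local minimum, while every smooth invariant prior has at least $2^n$ spurious ones.

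***Index Terms*—** sparse Bayesian learning, non-separable priors, local minima, Hadamard's inequality, Hurwitz's theorem

## 1. INTRODUCTION

Our setting is the sparse linear model

$$y=\Phi x+\epsilon,\tag{1}$$

where $\Phi\in\mathbb R^{N\times M}$ has unit-length columns $\phi_i$, $M>N\ge2$, and $\epsilon\sim\mathcal N(0,\lambda I)$. Type II methods give $x$ a Gaussian prior with covariance $\Gamma=\mathrm{diag}(\gamma)$ and fit $\gamma$ under a penalty $\sum_i f(\gamma_i)$. Wipf et al. [1] proposed two minimal conditions on the resulting cost and concluded that only $f(\gamma)=\alpha\gamma$, $\alpha\ge0$, meets both. SBL is the case $\alpha=0$, and basis pursuit (BP) arises as $\alpha\to\infty$.

They also showed that these methods perform MAP estimation under a non-separable, possibly improper prior $p(x)\propto\exp[-g(x)/2]$. In the noiseless limit, which we adopt throughout, the problem is

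$$\min_x\ g(x)\quad\text{subject to}\quad\Phi x=y,\tag{2}$$

and the penalty of [1] is

$$g_\alpha(x)=\inf_{\gamma>0}\ \sum_i\frac{x_i^2}{\gamma_i}+\log|\Phi\Gamma\Phi^T|+\alpha\sum_i\gamma_i .\tag{3}$$

Their paper ends by asking which non-separable prior is best, and whether it might be unrelated to the Gaussian distribution.

Related work has characterized the local minima of SBL [2], shown its advantages over BP and factorial priors [3, 4], and identified its invariances [5]. Wipf and Wu [6] asked whether the weights that SBL supplies to reweighted $\ell_1$ minimization are optimal, and analyzed other weights on clustered dictionaries. Optimal convex regularizers are studied in [7]. We are not aware of an earlier concave penalty that keeps the SBL cost of every basic solution and has fewer local minima.

Two ideas used here come from elsewhere. Lowering a penalty to remove local minima while keeping global ones underlies the envelope relaxations of the $\ell_0$ norm [8, 9]. The relation between largest subdeterminants and ellipsoids, including the averaging argument in Lemma 5, is familiar from work on the largest simplex problem [10].

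We will replace the log-determinant in (3) by a largest subdeterminant. This turns an $\ell_2$ norm in the test for a local minimum into an $\ell_\infty$ norm, and we prove that no concave penalty with the same costs on basic solutions can go further (Theorem 1). We then determine when SBL is the best smooth invariant prior (Theorem 2), and show that the gap between smooth invariant priors and the new one can be exponential (Theorem 3).

Unless stated otherwise, $\Phi$ is in *general position*: every $N$ columns are independent. A solution with at most $N$ nonzeros is a basic feasible solution (BFS), and it is *degenerate* if it has fewer than $N$. **Local minimum always means strict local minimum.** The new penalty may have flat stretches, which we do not count. Lemma 4 shows that they can always be left without raising the cost.

## 2. A MODIFIED COST FUNCTION

Write $z=|x|$. Substituting $\log|\Sigma|=\min_{W\succ0}\mathrm{tr}(W\Sigma)-\log|W|-N$ into (3) and minimizing over $\gamma$ gives a dual form of the kind used in [3, 4]:

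$$g_\alpha(x)=\inf_{W\succ0}\ 2\sum_i z_i\sqrt{\alpha+\phi_i^TW\phi_i}-\log|W|-N.\tag{4}$$

The penalty we propose is

$$g^*_\alpha(x)=\inf_{w>0}\ 2\sum_i z_i\sqrt{\alpha+w_i^2}+2\log\max_{|S|=N}\frac{|\det\Phi_S|}{\prod_{i\in S}w_i}-N.\tag{5}$$

Both are infima of non-decreasing affine functions of $z$, so both are concave and non-decreasing in $z$.

Define $\psi(s)=\inf_{w>0}\big(2s\sqrt{\alpha+w^2}-2\log w\big)$, so that $\psi(0)=-\infty$. For $s>0$ the unique minimizer $w(s)$ solves $s=\sqrt{\alpha+w^2}/w^2$. It is a decreasing bijection of $(0,\infty)$, and $\psi'(s)=2\sqrt{\alpha+w(s)^2}$.

**Lemma 1.** We have $g^*_\alpha\le g_\alpha$. If $x$ is supported in a set $S$ of size $N$, both penalties equal

$$b(z)=2\log|\det\Phi_S|-N+\sum_{i\in S}\psi(z_i).\tag{6}$$

*Proof:* Given $W$, put $w_i^2=\phi_i^TW\phi_i$. Hadamard's inequality gives $|\det\Phi_S|\,|W|^{1/2}\le\prod_{i\in S}w_i$ for every $S$, so $g_\alpha^*\le g_\alpha$. For $x$ supported in $S$, keeping only $S$ in the maximum in (5) gives $g_\alpha^*\ge b$. Restricting (4) to $W=\Phi_S^{-T}\mathrm{diag}(w_S^2)\Phi_S^{-1}$ gives $g_\alpha\le b$. ■

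Let $\mathcal C_\alpha$ be the class of all penalties with values in $[-\infty,\infty)$ that are concave and non-decreasing in $z$ and equal (6) on vectors with at most $N$ nonzeros. They may depend on $\Phi$ in any way. Each is $-\infty$ exactly on vectors with fewer than $N$ nonzeros. There are finitely many degenerate BFS, so these are local and global minima for the whole class.

At a nondegenerate BFS $x$ with support $S$, set $w_i=w(z_i)$ and $c_i=\sqrt{\alpha+w_i^2}$ for $i\in S$. For each column $j$ define

$$v_j=\Phi_S^{-1}\phi_j,\qquad u_{ij}=\mathrm{sign}(x_i)\,w_iv_{ij},\qquad r_j=\sum_{i\in S}\mathrm{sign}(x_i)\,c_iv_{ij},\tag{7}$$

and let $u_j=(u_{ij})_{i\in S}$. For $j\notin S$, general position implies that $u_j$ has no zero entry. For such $j$, let $\sigma_j\in[0,\infty]$ be the right derivative of $t\mapsto g(z+te_j)$ at zero.

**Lemma 2.** For $g\in\mathcal C_\alpha$, the nondegenerate BFS $x$ is a local minimum if and only if $\sigma_j>2|r_j|$ for every $j\notin S$.

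*Proof:* By concavity, the directional derivative $g'(z;\cdot)$ is superadditive. On directions supported in $S$ it is linear, by (6). Applying superadditivity to $d=d_S+d_{S^c}$ and to $d_{S^c}=d-d_S$ gives

$$g'(z;d)=2\sum_{i\in S}c_id_i+g'(z;d_{S^c}).\tag{8}$$

The feasible points are $x+\sum_{j\notin S}t_j(e_j-v_j)$, with $v_j$ padded by zeros. Near $t=0$ the cost is concave on each orthant of $t$. By (8), its slopes along the two halves of axis $j$ are $\sigma_j\mp2r_j$.

If some slope is nonpositive, the cost does not increase along that half-axis, so $x$ is not a local minimum. If all are positive, then for small $\delta$ the cost exceeds $g(x)$ at every point $t=\pm\delta e_j$. Concavity extends this to all $0<\|t\|_1\le\delta$. ■

We will use Danskin's theorem [11] in the following form. Suppose $F(z,p)$ is affine in $z$ and continuous in $p$, and $p$ ranges over a compact set. Then the directional derivative of $\min_pF(z,p)$ is the least directional derivative of $F(\cdot,p)$ among the minimizing $p$.

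**Lemma 3.** Every $g\in\mathcal C_\alpha$ has $\sigma_j\ge2\sqrt{\alpha+\|u_j\|_\infty^2}$, with equality for $g^*_\alpha$. For $g_\alpha$, we have $\sigma_j=2\sqrt{\alpha+\|u_j\|_2^2}$.

*Proof:* Put $w_j=\|u_j\|_\infty$ and $c_j=\sqrt{\alpha+w_j^2}$, and choose $i\in S$ with $w_j=w_i|v_{ij}|$. Let $s=c_j/w_j^2$, so that $w(s)=w_j$, and set $z'=z-z_ie_i+se_j$. Exchanging column $i$ for column $j$ multiplies $|\det\Phi_S|$ by $|v_{ij}|=w_j/w_i$. Hence (6), concavity, and (8) give

$$2sc_j-2z_ic_i=b(z')-b(z)\le g'(z;z'-z)=s\sigma_j-2z_ic_i .$$

This proves $\sigma_j\ge2c_j$.

Now use these weights on $S\cup\{j\}$ in (5), and make all other weights very large. The maximum is attained at $S$, because $w_l|v_{lj}|\le w_j$ for all $l\in S$. So for $\zeta\ge0$ supported in $S\cup\{j\}$,

$$g^*_\alpha(\zeta)\le\ell(\zeta):=2\sum_{l\in S\cup\{j\}}c_l\zeta_l+2\log\frac{|\det\Phi_S|}{\prod_{l\in S}w_l}-N.\tag{9}$$

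Equality holds at $\zeta=z$, so $\sigma_j\le2c_j$ for $g_\alpha^*$.

For $g_\alpha$, the equality case of Hadamard's inequality shows that the unique minimizer in (4) is $W=\Phi_S^{-T}\mathrm{diag}(w_S^2)\Phi_S^{-1}$. The sublevel sets in $W$ are compact, uniformly near $z$. Danskin's theorem applies, and $\phi_j^TW\phi_j=\|u_j\|_2^2$. ■

## 3. PERFORMANCE CONDITIONS AND OPTIMALITY

For problem (2), the two conditions of [1] take the following form.

**Condition 1.** *No local minimum has more than $N$ nonzeros.*

**Condition 2.** *When $y=\omega\phi_j$ with $\omega\ne0$, the only local minimum is $\omega e_j$.*

The next lemma gives the first condition and justifies counting only strict minima.

**Lemma 4.** Every $g\in\mathcal C_\alpha$ satisfies Condition 1. From any feasible point, a polygonal path of non-increasing cost leads to a local minimum.

*Proof:* If $x$ has more than $N$ nonzeros, choose $h\ne0$ in $\ker\Phi$ supported within the support of $x$. The cost is concave on the closed interval of $t$ over which no entry of $x+th$ changes sign. If this interval is bounded, the cost is non-increasing from $t=0$ toward one endpoint. If it is a half-line, all magnitudes are non-increasing toward its endpoint. In either case $x$ is not a local minimum, and we can shrink its support without raising the cost. Repeating this reaches a BFS.

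Suppose that BFS is not a local minimum. Then it is nondegenerate, and $2c_j\le\sigma_j\le2|r_j|$ for some $j\notin S$, with $c_j$ as in Lemma 3. Follow the half-axis of slope $\sigma_j-2|r_j|$. Until a coefficient vanishes, both $g$ and the function $\ell$ in (9) are non-increasing. Since $|x_j|$ grows, some coefficient $i\in S$ must eventually vanish. Call the resulting magnitude vector $\zeta$.

We have $b(\zeta)\le\ell(\zeta)\le\ell(z)=b(z)$. By the definition of $\psi$, equality in the first step would require $w(\zeta_l)=w_l$, and hence $\zeta_l=z_l$, for all $l\in S\setminus\{i\}$. This is impossible because $v_{lj}\neq0$ and $N\ge2$. The new BFS therefore has strictly lower cost. There are finitely many BFS, so the process ends. ■

**Theorem 1.** Let $\alpha\ge0$ and let $\Phi$ be in general position.

(a) The penalty $g^*_\alpha$ satisfies Conditions 1 and 2. A nondegenerate BFS is a local minimum of $g_\alpha^*$ if and only if

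$$r_j^2<\alpha+\|u_j\|_\infty^2\quad\text{for all }j\notin S.\tag{10}$$

The test for $g_\alpha$ is (10) with $\|u_j\|_2$ in place of $\|u_j\|_\infty$.

(b) For every $y$, each local minimum of $g^*_\alpha$ is a local minimum of every $g\in\mathcal C_\alpha$.

(c) If $N\ge3$, there is a nonempty open set of $y$ on which $g_\alpha$ has a local minimum that $g^*_\alpha$ does not have.

*Proof:* Lemmas 1–4 give (b), the two tests, and Condition 1.

For Condition 2, let $y=\omega\phi_j$. General position excludes any degenerate BFS other than $\omega e_j$. At a nondegenerate BFS we have $j\notin S$ and $x_S=\omega v_j$, so all terms of $r_j$ have the same sign. Also $\|v_j\|_1\ge1$, because the columns have unit length. Thus

$$|r_j|=\sum_{i\in S}\sqrt{\alpha v_{ij}^2+u_{ij}^2}\ \ge\ \sqrt{\alpha\|v_j\|_1^2+\|u_j\|_1^2}\ \ge\ \sqrt{\alpha+\|u_j\|_2^2},$$

and both tests fail.

For (c), take a signal with no degenerate BFS. By Lemma 4, $g^*_\alpha$ has a local minimum, with some support $S$. Vary its coefficients while keeping their signs, letting $y=\Phi_Sx_S$ vary too. The function

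$$\rho=\max_{j\notin S}\frac{|r_j|}{\sqrt{\alpha+\|u_j\|_\infty^2}}$$

is continuous and initially less than one.

Fix $j\notin S$. Since $N\ge3$, two entries of $u_j$ have the same sign. Send the corresponding two coefficients to zero so that these entries become equal and diverge. Their ratios $c_i/w_i$ tend to one, so the quotient for column $j$ tends to two.

A path to a point with $\rho>1$ has a last point with $\rho=1$. There the test for $g_\alpha$ holds strictly, since $\|u_j\|_\infty<\|u_j\|_2$ for all $j\notin S$. Just beyond that point it still holds, while $\rho>1$. Both properties are open in $x_S$, and therefore in $y$. ■

## 4. ANALYSIS OF SMOOTH PRIORS

We now set $\alpha=0$ and ask whether a smooth prior with the symmetries of SBL could achieve a similar gain. In this section a prior is a rule that assigns a penalty to every rank-$N$ dictionary with nonzero columns. Local minima are still compared only on dictionaries in general position.

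**Condition 3 (invariance).** *The penalty takes values in $[-\infty,\infty)$, is concave and non-decreasing in $|x|$, and depends only on the unordered list of nonzero vectors $x_i\phi_i$. Replacing $\Phi$ by $A\Phi$, with $A$ invertible, adds $2\log|\det A|$. The list $(e_1,\dots,e_N)$ has cost $N$.*

**Condition 4 (smoothness).** *At each nondegenerate BFS, the directional derivative $g'(z;d)$ is finite and linear in $d$ on the cone $d_{S^c}\ge0$.*

Condition 4 says that the weights for reweighted $\ell_1$ minimization are given by a gradient. Both $g_0$ and $g_0^*$ are invariant, by (4) and (5). The Danskin argument in Lemma 3 shows that $g_0$ is smooth.

An invariant prior has cost $N+2\log|\det V|$ on a list $V$ of $N$ independent vectors. It has cost $-\infty$ on a list that does not span, because some $A$ with determinant two fixes that list. So it belongs to $\mathcal C_0$. Define

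$$\nu(u)=\lim_{t\downarrow0}\frac{g(e_1,\dots,e_N,tu)-N}{2t}.$$

This function is absolutely homogeneous and unchanged by signed permutations of the entries of $u$.

For $\alpha=0$, (7) gives $u_{ij}=v_{ij}/x_i$ and $r_j=\mathbf 1^Tu_j$. Invariance gives $\sigma_j=2\nu(u_j)$, so the test in Lemma 2 becomes

$$|\mathbf 1^Tu_j|<\nu(u_j)\quad\text{for all }j\notin S.\tag{11}$$

SBL has $\nu=\|\cdot\|_2$, which recovers the criterion of [2]. Every $u$ without zero entries occurs in (11) up to scale: take $\Phi=[I,\,u/\|u\|_2]$ and $y=\mathbf 1$.

**Lemma 5.** For a smooth invariant prior,

$$|\det(q_1,\dots,q_N)|\le\prod_l\nu(q_l)\tag{12}$$

for all vectors $q_l$. Consequently $\nu(u)\ge\|u\|_2/\sqrt{\mathrm e}$.

*Proof:* We may assume that $Q=(q_1,\dots,q_N)$ is invertible. In the dictionary $[I,Q]$, compare $z=(\mathbf 1,0)$ with $z'=(0,\beta)$, where $\beta>0$. Concavity and smoothness give

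$$2\log|\det Q|+2\sum_l\log\beta_l\le g'(z;z'-z)=-2N+2\sum_l\beta_l\nu(q_l).$$

Optimizing over $\beta$ yields (12).

Now let the $q_l$ be independent, uniformly random signed permutations of $u$. The entries of each column are uncorrelated, so expanding the determinant gives

$$\mathrm E(\det Q)^2=N!\,(\|u\|_2^2/N)^N\ge(\|u\|_2^2/\mathrm e)^N.$$

By (12), the left side is at most $\nu(u)^{2N}$. ■

The boundary of the SBL test is the cone generated by $\pm Z$, where

$$Z=\{u:\ \|u\|_2=1,\ \mathbf 1^Tu=1\}.$$

For $N\ge3$ this is a connected sphere, and the rotations that fix $\mathbf 1$ act transitively on it.

We also need Hurwitz's theorem [12]: a bilinear map $B:\mathbb R^N\times\mathbb R^N\to\mathbb R^N$ with $\|B(a,u)\|_2=\|a\|_2\|u\|_2$ exists only for $N\in\{1,2,4,8\}$.

**Lemma 6.** If $N\ge5$ and $N\ne8$, some $u\in Z$ has no zero entry and admits no orthonormal basis made of its signed permutations.

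*Proof:* Otherwise $Z$ is covered by the zero sets of finitely many analytic functions. These are the coordinates $u_i$ and the sums $\sum_{l\ne m}(u^TP_l^TP_mu)^2$, one for each $N$-tuple of signed permutation matrices. Since $Z$ is connected, one of these functions vanishes identically, and it is not a coordinate.

For that tuple and $l\ne m$, put $H=P_l^TP_m+P_m^TP_l$. Then $u^THu=0$ on $Z$. Taking $u=e_i$ shows that $H$ has zero diagonal. Taking $u=(2e_i+2e_j-e_k)/3$ gives $2H_{ij}=H_{ik}+H_{jk}$ for all distinct $i,j,k$. It follows that all off-diagonal entries of $H$ are equal.

Each row of $H$ has at most two nonzeros, so $H=0$. Therefore $\|\sum_la_lP_lu\|_2=\|a\|_2\|u\|_2$ for all $a,u\in\mathbb R^N$, contradicting Hurwitz's theorem. ■

Say that $g$ *dominates* $\tilde g$ if, for every $\Phi$ in general position and every $y$, each local minimum of $g$ is a local minimum of $\tilde g$.

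**Theorem 2.** Let $N\ge2$.

(a) A smooth invariant prior that dominates SBL has exactly the same local minima as SBL.

(b) SBL dominates every smooth invariant prior if and only if $N\in\{2,3,4,8\}$. For all other $N$, no smooth invariant prior dominates all the others.

*Proof:* **Dimensions 2, 3, 4, and 8.** For $N=2,4,8$, left multiplication by the basis units of the complex numbers, quaternions, or octonions gives $N$ orthogonal signed permutations of any $u$. By (12), $\nu(u)\ge\|u\|_2$, so SBL dominates.

For $N=3$, suppose $u$ passes the SBL test, so that $s=|\mathbf 1^Tu|<\|u\|_2$. If $s=0$, then $\nu(u)>s$ by Lemma 5. Otherwise the three cyclic shifts of $u$ have absolute determinant $s(3\|u\|_2^2-s^2)/2>s^3$. Again $\nu(u)>s$, by (12).

**Part (a).** The case $N=2$ follows from the above, so let $N\ge3$. If the prior dominates SBL, (11) forces $\nu(q)\le1$ for each $q\in Z$ without zero entries.

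Suppose $u$ passes the SBL test, with its sign chosen so that $0\le s=\mathbf 1^Tu<\|u\|_2$. Let $u^\perp=u-(s/N)\mathbf 1$ and

$$q_1=\frac{\mathbf 1}{N}+\sqrt{1-\frac1N}\,\frac{u^\perp}{\|u^\perp\|_2}\in Z.$$

Since $\|u^\perp\|_2^2>s^2(1-1/N)$, we have $u^Tq_1>s$.

Choose a rotation $Q$ that fixes $\mathbf 1$ and has first column $q_1$. All its columns $q_l$ lie in $Z$. Each matrix entry is a nonconstant analytic function on the connected group of such rotations. We can therefore perturb $Q$ within the group so that it has no zero entry, while keeping $u^Tq_1>s$. Now (12) gives

$$\nu(u)\ge|\det(u,q_2,\dots,q_N)|=|u^Tq_1|>s.$$

So every local minimum of SBL is also a local minimum of the prior.

**The remaining dimensions.** Take $u$ from Lemma 6. Let $\mathcal V$ consist of the vectors $\pm e_i$ and all signed permutations of $(1+\varepsilon)u$.

At $\varepsilon=0$, no orthonormal basis from $\mathcal V$ contains a signed permutation of $u$, because such a vector is orthogonal to no $e_i$ and Lemma 6 excludes the other possibility. By Hadamard's inequality, every $N$-tuple containing one has absolute determinant less than one. Fix $\varepsilon>0$ small enough that this remains true.

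Let $K=\mathrm{conv}\,\mathcal V$, with associated norm $\|\cdot\|_K$. By multilinearity, a matrix with columns in $K$ has absolute determinant at most one. If equality holds, expand its columns as convex combinations from $\mathcal V$. All tuples with positive weight must be signed permutation matrices with the same determinant. Two such matrices cannot differ in exactly one column, so the matrix is itself a signed permutation.

Define

$$g_K(x)=\inf_{A\text{ invertible}}\ 2\sum_i|x_i|\,\|A\phi_i\|_K-2\log|\det A|-N.$$

On the list $(e_1,\dots,e_N)$, put $m_i=\|Ae_i\|_K$. The objective is at least $\sum_i(2m_i-2\log m_i)-N\ge N$, with equality exactly when $A$ is a signed permutation. Thus $g_K$ satisfies Condition 3.

The sublevel sets in $A$ are compact, uniformly near this list, and every minimizer preserves $\|\cdot\|_K$. Danskin's theorem shows that $g_K$ is smooth, with $\nu=\|\cdot\|_K$.

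Finally, $\|u\|_K\le1/(1+\varepsilon)$. For small $\delta>0$, the vector $u'=u-\delta\mathbf 1$ has no zero entry and satisfies

$$\|u'\|_K<\mathbf 1^Tu'<\|u'\|_2 .$$

By (11), SBL has a local minimum that $g_K$ lacks. A smooth invariant prior dominating all the others would have the same local minima as SBL, by (a), so none exists. ■

## 5. SIZE OF THE IMPROVEMENT

Lemma 5 keeps the slope of every smooth invariant prior above $\mathrm e^{-1/2}$ times that of SBL. The slope of $g_0^*$ can be $N^{-1/2}$ times that of SBL. To exploit this difference, we first extend Condition 2.

**Lemma 7.** Let $y=\Phi x_0$, where $x_0$ has support $T$ of size $k$, $1\le k<N$. Suppose that

$$|x_{0,j}\,\theta^T\phi_j|<\frac Nk\,|\theta^Ty|\quad\text{for all }j\in T\tag{13}$$

whenever $\theta\ne0$ is orthogonal to a set of $N-1$ columns that does not contain all of $T$. Then $x_0$ is the only degenerate BFS, and every nondegenerate BFS has some $j\notin S$ with $|\mathbf 1^Tu_j|>\|u_j\|_\infty$. In particular, $x_0$ is the only local minimum of $g_0^*$.

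*Proof:* The support of any other BFS cannot contain $T$. If that BFS were degenerate, we could extend its support to $N-1$ columns that still omit an element of $T$. Their normal would satisfy $\theta^Ty=0$, contradicting (13).

At a nondegenerate BFS, $u_{ij}=\theta_i^T\phi_j/\theta_i^Ty$, where $\theta_i$ is normal to the columns in $S\setminus\{i\}$. Hence $|x_{0,j}|\,\|u_j\|_\infty<N/k$ for $j\in T$. Also $\sum_{j\in T}x_{0,j}u_j=\mathbf 1$.

For $j\in S$, the vector $u_j$ has one nonzero entry, so $|\mathbf 1^Tu_j|=\|u_j\|_\infty$. If $|\mathbf 1^Tu_j|\le\|u_j\|_\infty$ also held for all $j\in T\setminus S$, we would obtain

$$N=\sum_{j\in T}x_{0,j}\,\mathbf 1^Tu_j\le\sum_{j\in T}|x_{0,j}|\,\|u_j\|_\infty<N,$$

a contradiction. ■

**Theorem 3.** Let $N=3n\ge18$ and $M=4n+2$. There are a dictionary in general position and a two-sparse $x_0$ such that, for $y=\Phi x_0$:

(a) $x_0$ is the only local minimum of $g_0^*$;

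(b) every smooth invariant prior, including SBL, has at least $2^n$ other local minima.

These properties survive small perturbations of $\Phi$ and of the two nonzero coefficients. For each $\alpha>0$, they also hold for $g^*_\alpha$ and $g_\alpha$, respectively, once $x_0$ is scaled by a sufficiently small positive factor.

*Proof:* **Construction.** Let $B=[I_3,-\mathbf 1]$, whose four columns sum to zero, and let $\Psi$ be block diagonal with $n$ copies of $B$. Put

$$a=(-3,-1,1,3)^T,\qquad a'=(1,-1,1,-1)^T.$$

Let $y$ be the stack of $n$ copies of $Ba$, and $p$ the stack of $n$ copies of $Ba'$. Append to $\Psi$ the two columns

$$\phi_\pm=\tfrac12y\pm\tfrac N4p,$$

and let $x_0$ equal one on these two columns and zero elsewhere.

A basis from $\Psi$ omits one column in each block. If column $j$ is omitted, the coordinates of $y$, $p$, and the omitted column in that block are $a_i-a_j$, $a_i'-a_j'$, and $-1$, respectively, for $i\ne j$.

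**Spurious minima.** Consider the $2^n$ bases that omit column 2 or column 3 in every block. Dividing by the coordinates of $y$ gives the following entries.

| Omitted column | Entries for that column | Entries for $p$ |
|---|---|---|
| 2 | $(1/2,-1/2,-1/4)$ | $(-1,1,0)$ |
| 3 | $(1/4,1/2,-1/2)$ | $(0,1,-1)$ |

Each omitted column therefore has $|\mathbf 1^Tu|=1/4<\|u\|_\infty$. Each appended column has

$$\mathbf 1^Tu=\frac N2,\qquad\|u\|_2^2=\frac N4+\frac{N^3}{24}>\mathrm e\,\frac{N^2}{4},$$

since $N>6\mathrm e$. Once the dictionary is in general position, Lemmas 3 and 5 turn these strict inequalities into (11) for every smooth invariant prior.

**Hyperplanes.** If $\theta\neq0$ is normal to $N-1$ independent columns of $\Psi$, it is proportional to a row of the inverse of a basis from $\Psi$. Thus $(\theta^Ty,\theta^Tp)$ is a nonzero multiple of some $(a_i-a_j,\,a'_i-a'_j)$ with $i\neq j$. Since $|a_i'-a_j'|\le2\le|a_i-a_j|$,

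$$\frac{|\theta^T\phi_\pm|}{|\theta^Ty|}\le\frac12+\frac N4<\frac N2.\tag{14}$$

**General position.** Replace each column $\Psi_j$ by $\Psi_j+\sum_l\varepsilon^{m_{jl}}\Psi_l$, where the $m_{jl}$ are distinct powers of two. Expand the exterior product of any $N-1$ or $N$ perturbed columns. Its terms are exterior products of original columns, multiplied by distinct powers of $\varepsilon$. At least one term is nonzero, because $\Psi$ has rank $N$.

The nonzero term of lowest order dominates as $\varepsilon\downarrow0$. So the perturbed columns are in general position, and each hyperplane they span converges to a hyperplane spanned by original columns. For small $\varepsilon$, the strict inequalities above persist, including the bound $N/2$ in (14). They also survive a small perturbation of $\phi_\pm$ that puts the whole dictionary in general position, with $y$ reset to $\phi_++\phi_-$.

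It remains to check (13) when the $N-1$ columns include exactly one of $\phi_\pm$. The two ratios $|\theta^T\phi_\pm|/|\theta^Ty|$ are then zero and one, both less than $N/2$. Lemma 7 now gives (a), and the $2^n$ bases give (b). Normalizing the columns, and rescaling $x_0$ to match, changes neither conclusion. The strict inequalities also give stability under perturbation.

**Positive $\alpha$.** Scale $x_0$, and hence every BFS, by $\tau>0$. As $\tau\downarrow0$, both $\tau w(\tau z_i)$ and $\tau\sqrt{\alpha+w(\tau z_i)^2}$ tend to $1/z_i$. Multiplied by $\tau^2$, the two sides of each test in Theorem 1 converge to their values at $\alpha=0$. Only finitely many strict inequalities are needed, so they all hold for small $\tau$. ■

## 6. DISCUSSION

In the noiseless, general-position setting, the question at the end of [1] has a positive answer. For $N\ge3$, every finite $\alpha$ admits a non-Gaussian prior that keeps the cost of each BFS, meets both minimal conditions, and has fewer local minima. Test (10) is the exact limit of this improvement within $\mathcal C_\alpha$. Theorem 2 explains the position of SBL: smoothness and invariance force the Hadamard inequality (12), which rules out any uniform improvement.

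Although (5) contains a maximum over all bases, it need not be evaluated to find a local minimum. Test (10) uses only the current BFS and $\Phi_S^{-1}\Phi$. When it fails, the proof of Lemma 4 supplies one simplex pivot that strictly lowers the original Type II cost. We give no polynomial bound on the number of pivots.

The optimality statements are relative to the stated classes. They do not compare different values of $\alpha$, nor do they cover penalties, such as BP, that rank basic solutions differently. The best replacement for the log-determinant when $\lambda>0$ remains open.
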